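# A Short Proof of the Exploration Guarantee for Information-Theoretic Safe Exploration

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Information-Theoretic Safe Exploration (ISE), which learns an unknown constraint by evaluating it only at parameters that a Gaussian process model classifies as safe. Bottero et al. (2022) showed that, once the safe set stops growing, the posterior variance on it falls below any tolerance within an explicit number of iterations. Their proof passes through a monotonicity analysis of the acquisition function and a conversion from variances to information. In this paper, we give a proof that needs neither step. A single factorization of the acquisition function bounds it on both sides, using only the inequality $e^t\ge 1+t$. The upper bound is already an information gain, so the theorem follows by summation, and with a smaller constant.

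## 1 Introduction

In safe exploration, a learner must find out where an unknown function is nonnegative without evaluating it where it is negative. The ISE algorithm of Bottero et al. (2022) models the function as a Gaussian process (GP) and evaluates the safe parameter that reveals the most about the sign of the function at some point of the domain. Their main theorem shows that this rule cannot leave any part of the safe set unexplored once that set has stopped growing.

If ISE maximized an exact mutual information, the data-processing inequality would bound its acquisition value by the information gained about the whole function, and such gains are easy to sum. However, ISE maximizes an approximation, to which that inequality does not apply. The original proof therefore differentiates the approximation to establish a monotonicity property, derives a bound that is linear in the posterior variance, and then converts this bound back into information.

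**Our contribution** We show directly that the ISE acquisition value is at most $\ln 2$ times the information gain of the observation. This bound and the required lower bound both come from one identity (Lemma 1). The proof takes no derivatives and uses none of the lemmas of the original paper. It yields the theorem with its stated constant $C$, and in fact with $\ln 2\le C$ in its place.

**Related work** The algorithm, the theorem and the function $b$ below are due to Bottero et al. (2022). So is the plan of comparing the selected pair of parameters with a diagonal pair $(x,x)$, which we keep. Bottero et al. (2026) extend ISE to safe optimization. The preprint of that work, which is the version we compare with, isolates the convergence step as a general lemma and again treats ISE through derivative computations.

The entropy approximation behind ISE and its Gaussian integral appear earlier in Houlsby et al. (2011). Zanette et al. (2018) prove exploration on finite grids by bracketing an acquisition function between two functions of the posterior variance. Summing information gains is the method of Srinivas et al. (2010), and Sui et al. (2015) apply it over periods in which a safe set does not grow. Hübotter et al. (2024) obtain related variance bounds for a rule based on exact mutual information. What is new here is the factorization in Lemma 1 and the upper bound that it gives.

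## 2 Problem Statement

We use the setting of Bottero et al. (2022). The constraint $f:\mathcal X\to\mathbb R$ is unknown, a parameter $x$ is safe if $f(x)\ge0$, and one safe parameter $x_0$ is given. An evaluation at $x_n$ returns $y_n=f(x_n)+\nu_n$, with independent noise $\nu_n\sim\mathcal N(0,\sigma_\nu^2)$ and $\sigma_\nu>0$.

**Gaussian processes** The model for $f$ is a centered GP with kernel $k\le1$. We write $\mu_n$ and $\sigma_n^2$ for its posterior mean and variance after $n$ evaluations. The variance depends only on where the evaluations were made, and adding evaluations cannot increase it. The maximum information capacity is

$$
\gamma_N=\sup_{D\in\mathcal X^N} I\big(f(D);y(D)\big)=\sup_{D\in\mathcal X^N}\tfrac12\ln\det\big(\mathbf I+\sigma_\nu^{-2}\mathbf K_D\big),\tag{1}
$$

where $\mathbf K_D$ is the kernel matrix of $D$. As usual, $D$ may contain repetitions, since a parameter can be evaluated more than once.

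**Safe set** Given confidence parameters $\beta_n>0$, the next evaluation must lie in

$$
S_n=\{x\in\mathcal X:\mu_n(x)\ge\beta_n\sigma_n(x)\}\cup\{x_0\}.\tag{2}
$$

Our argument applies to each run separately and does not depend on the choice of $\beta_n$.

## 3 Information-Theoretic Safe Exploration

**Information gain measure** Let $c_1=1/(\pi\ln2)$. Since $2<\pi\ln2<3$, we have $\frac13<c_1<\frac12$. ISE approximates the entropy of the event $f(z)\ge0$ by $\ln(2)\exp\{-c_1\mu_n^2(z)/\sigma_n^2(z)\}$. It scores a pair $(x,z)$ by the expected decrease of this quantity after an observation $y$ at $x$:

$$
\hat I_n(x,z)=\ln(2)\Big(e^{-a}-\mathbb E_y\,e^{-c_1\mu_+^2(z)/\sigma_+^2(z)}\Big),\qquad a=c_1\frac{\mu_n^2(z)}{\sigma_n^2(z)}.\tag{3}
$$

Here $y$ follows the GP predictive distribution, and $\mu_+,\sigma_+^2$ denote the updated posterior mean and variance. If $\sigma_n(x)=0$ or $\sigma_n(z)=0$, nothing is learned about $f(z)$ and the score is zero.

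For completeness, we compute the expectation. With $\rho$ the posterior correlation of $f(x)$ and $f(z)$, Gaussian conditioning gives

$$
\frac{\sigma_n^2(z)}{\sigma_+^2(z)}=1+u,\qquad u=\frac{\rho^2\sigma_n^2(x)}{\sigma_\nu^2+(1-\rho^2)\sigma_n^2(x)}\le\frac{\sigma_n^2(x)}{\sigma_\nu^2},\tag{4}
$$

with equality when $z=x$. Moreover, $\mu_+(z)\sim\mathcal N\big(\mu_n(z),\sigma_n^2(z)-\sigma_+^2(z)\big)$. Hence $R=\mu_+(z)/\sigma_+(z)$ is Gaussian with variance $u$ and $c_1(\mathbb ER)^2=a(1+u)$. The Gaussian integral $\mathbb E e^{-c_1R^2}=(1+2c_1u)^{-1/2}\exp\{-c_1(\mathbb ER)^2/(1+2c_1u)\}$ then yields

$$
\hat I_n(x,z)=\ln(2)\left(e^{-a}-\frac{1}{\sqrt{1+2c_1u}}\exp\Big\{-a\,\frac{1+u}{1+2c_1u}\Big\}\right).\tag{5}
$$

Substituting the value of $u$ recovers the closed form used by Bottero et al. (2022).

**ISE acquisition function** The algorithm evaluates the first component of a maximizing pair

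$$
(x_{n+1},z_{n+1})\in\operatorname*{arg\,max}_{x\in S_n,\;z\in\mathcal X}\hat I_n(x,z).\tag{6}
$$

## 4 Theoretical Results

The guarantee involves a bound $M>0$ on the posterior mean and the quantities

$$
b(\eta)=\ln(2)\,e^{-c_1M^2/\eta}\left[1-\sqrt{\frac{\sigma_\nu^2}{2c_1\eta+\sigma_\nu^2}}\right],\qquad C=\frac{\ln2}{\sigma_\nu^2\ln(1+\sigma_\nu^{-2})}.\tag{7}
$$

For $\eta>0$, the exponential and the bracket are both continuous and increase strictly from $0$ to $1$. With $b(0)=0$, the function $b$ is therefore an increasing bijection from $[0,\infty)$ to $[0,\ln2)$. We put $b^{-1}(t)=\infty$ for $t\ge\ln2$.

**Theorem 1.** *Let the evaluations follow (6). Suppose that, for every $n\ge\hat n$, we have $S_{n+1}\subseteq S_n$ and $|\mu_n|\le M$ on $S_n$. Then, for all $N\ge1$, $n\ge\hat n+N$ and $x\in S_n$,*

$$
b\big(\sigma_n^2(x)\big)\le\ln(2)\,\frac{\gamma_N}{N}.\tag{8}
$$

*In particular, for every $\varepsilon>0$ we have $\sigma_n^2\le\varepsilon$ on $S_n$ whenever $n\ge\hat n+N_\varepsilon$, where*

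$$
N_\varepsilon=\min\Big\{N\ge1: b^{-1}\Big(\frac{C\gamma_N}{N}\Big)\le\varepsilon\Big\}.\tag{9}
$$

*If $\gamma_N=o(N)$, then $N_\varepsilon$ is finite for every $\varepsilon>0$.*

*Proof.* See Appendix A. ∎

The statement about $N_\varepsilon$ is Theorem 1 of Bottero et al. (2022), who also require $\gamma_N$ to be sublinear for $N_\varepsilon$ to exist. The idea of the proof is as follows. A safe parameter whose variance is still $\eta$ offered a score of at least $b(\eta)$ in each of $N$ earlier iterations. The selected pairs scored at least as much, but any $N$ scores along a run add up to at most $\ln(2)\gamma_N$.

## 5 Discussion and Limitations

Inequality (8) shows that $C$ can be replaced by $\ln2$ in (9). For $\sigma_\nu^2=0.05$, this reduces the constant by a factor of about $6.6$. The direct upper bound also matters for the stated constant. The original proof bounds a sum of $N$ terms $\ln(1+\sigma_\nu^{-2}\sigma_m^2(x_{m+1}))$ by $\gamma_N$, whereas (1) gives $2\gamma_N$. That argument therefore supports $2C$, while ours establishes $C$.

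The original statement calls (9) the smallest admissible $N_\varepsilon$. This has to be read as the smallest $N$ satisfying the inequality in (9), which is what the original proof addresses. It need not be the first time at which accuracy $\varepsilon$ is reached. For example, take $\mathcal X=\{x_0\}$, $k\equiv1$, $\sigma_\nu=1$ and $\hat n=0$. The means converge almost surely, so some bound $M$ exists. Since $\sigma_n^2(x_0)=1/(n+1)$, accuracy $\frac12$ is reached after one evaluation. Yet $C\gamma_1=\frac12\ln2>b(\frac12)$ for every $M$, so $N_{1/2}>1$.

The proof uses the nesting of the safe sets only to place $x$ in $N$ of them. Thus (8) holds for any $x$ that satisfied $x\in S_m$ and $|\mu_m(x)|\le M$ in at least $N$ iterations $m<n$, even while the safe set is growing. Like the original theorem, it says nothing about how large the safe set becomes.

## 6 Conclusion

We have shown that the approximate score of ISE is controlled by the exact information gain of the observation. This reduces the exploration guarantee to one elementary lemma and the standard summation of information gains, and it removes the dependence of the constant $C$ on the noise level.

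## A Proofs

We first bound the score on both sides, then recall how information gains add up, and finally prove Theorem 1. Throughout,

$$
g_n(x)=\tfrac12\ln\big(1+\sigma_n^2(x)/\sigma_\nu^2\big)
$$

denotes the information gained about $f$ by an observation at $x$.

**Lemma 1.** *For all $n$, $x$ and $z$, we have $\hat I_n(x,z)\le\ln(2)\,g_n(x)$. If $|\mu_n(x)|\le M$, then $\hat I_n(x,x)\ge b(\sigma_n^2(x))$.*

*Proof.* We may assume $\sigma_n(x),\sigma_n(z)>0$, as the claims are immediate otherwise. Equation (5) factors as

$$
\hat I_n(x,z)=\ln(2)\,e^{-a}\big(1-e^{-\ell-ad}\big),\qquad \ell=\tfrac12\ln(1+2c_1u),\quad d=\frac{(1-2c_1)u}{1+2c_1u}.\tag{10}
$$

Since $\frac13<c_1<\frac12$ and $1-e^{-t}\le t$,

$$
0\le d\le\frac{c_1u}{1+2c_1u}=\tfrac12\big(1-e^{-2\ell}\big)\le\ell .
$$

Inserting these two bounds on $d$ into (10), and using $1-e^{-t}\le t$ and $1+a\le e^a$, we obtain

$$
e^{-a}\big(1-e^{-\ell}\big)\;\le\;\frac{\hat I_n(x,z)}{\ln2}\;\le\;e^{-a}(1+a)\,\ell\;\le\;\ell .
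$$

By (4) and $2c_1<1$, we have $\ell\le g_n(x)$, which gives the first claim. For $z=x$, we have $u=\sigma_n^2(x)/\sigma_\nu^2$ and $a\le c_1M^2/\sigma_n^2(x)$. The left-hand side is then at least $b(\sigma_n^2(x))/\ln2$, which gives the second. ∎

The next fact is standard (Srinivas et al., 2010), and we include its proof.

**Lemma 2.** *For any set $T$ of $N$ iterations, $\sum_{m\in T}g_m(x_{m+1})\le\gamma_N$.*

*Proof.* Regard the locations $D=(x_{m+1})_{m\in T}$ as fixed and in chronological order. Let $\tau_m^2$ be the variance of $f(x_{m+1})$ given only the observations at earlier entries of $D$. These are among the first $m$ observations, so $\sigma_m^2(x_{m+1})\le\tau_m^2$. The determinant of the covariance matrix of $y(D)$ is the product of the successive conditional variances $\sigma_\nu^2+\tau_m^2$. Hence

$$
\sum_{m\in T}g_m(x_{m+1})\le\tfrac12\sum_{m\in T}\ln\big(1+\tau_m^2/\sigma_\nu^2\big)=\tfrac12\ln\det\big(\mathbf I+\sigma_\nu^{-2}\mathbf K_D\big)\le\gamma_N.\qquad∎
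$$

**Proof of Theorem 1.** Fix $n\ge\hat n+N$ and $x\in S_n$. For each $m=\hat n,\dots,\hat n+N-1$, we have $x\in S_m$, $|\mu_m(x)|\le M$ and $\sigma_n(x)\le\sigma_m(x)$. Lemma 1 and the selection rule (6) give

$$
b\big(\sigma_n^2(x)\big)\le b\big(\sigma_m^2(x)\big)\le\hat I_m(x,x)\le\hat I_m(x_{m+1},z_{m+1})\le\ln(2)\,g_m(x_{m+1}).
$$

Summing over these $N$ values of $m$ and applying Lemma 2 proves (8).

Since $\ln(1+t)\le t$, we have $\ln2\le C$. Taking $N=N_\varepsilon$ in (8) therefore gives $\sigma_n^2(x)\le b^{-1}(C\gamma_N/N)\le\varepsilon$. Finally, $b(\varepsilon)>0$, so the set in (9) is nonempty whenever $\gamma_N/N\to0$. ∎
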